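# The cost in vector operations of real-valued methods for complex symmetric linear systems under random rounding errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study complex symmetric linear systems with positive definite imaginary part and $s$ right-hand sides, solved by real shifted solves, real matrix-vector products and vector updates. We ask how many such operations are needed when the scalars are machine numbers and every operation commits a small Gaussian error. The right-hand sides are Gaussian, and the unit roundoff $\tau$ and the tolerance $\varepsilon\ge\sqrt\tau$ are polynomially small in the size of the problem. For every coefficient matrix the answer is $s\log(1/\varepsilon)/g_*$, up to absolute constant factors and an additive term $O(s\log(1/\tau))$. Here $g_*$ is the maximum on the unit circle of a Green function determined by the spectrum and by $\tau$. The bound is attained by the real-valued conjugate gradient method, applied column by column with one suitable shift. Apart from the additive term, reorthogonalization, blocking and additional real factorizations can therefore reduce the number of operations only by a constant factor.

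*Keywords:* complex symmetric matrices; multiple right-hand sides; conjugate gradient method; rounding errors; lower bounds

*MSC 2020:* 65F10, 65G50, 68Q17

## 1. Introduction

This paper concerns the linear system

$$(A_{\mathrm R}+\mathrm iA_{\mathrm I})(X+\mathrm iY)=B, \tag{1.1}$$

where $A_{\mathrm R},A_{\mathrm I}\in\mathbb R^{n\times n}$ are symmetric, $A_{\mathrm I}$ is positive definite, and $B,X,Y\in\mathbb R^{n\times s}$ with $s\le n$. The matrix $A_{\mathrm R}$ may be indefinite. A complex right-hand side can be split into two real ones.

Such systems occur in contour integral eigensolvers and in electronic structure calculations. A real factorization takes half the memory of a complex one, which has motivated methods that factorize only real matrices; see [1], [2], [3]. Building on [2], Futamura, Yano, Imakura and Sakurai [7] reduced (1.1) to a real system whose matrix $G_\gamma$ is self-adjoint and positive in the $A_{\mathrm I}$-inner product. They solved it by the block conjugate gradient (CG) method [11], using one factorization of $A_{\mathrm R}+\gamma A_{\mathrm I}$ with real $\gamma$. Their analysis assumes exact arithmetic.

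Eigenvalues of the pencil $(A_{\mathrm R},A_{\mathrm I})$ near $-\gamma$ become large isolated eigenvalues of $G_\gamma$. On such spectra rounding errors are known to delay CG [8], [9]. One might respond by reorthogonalizing [15], deflating computed eigenvectors, enlarging the block, or using further real shifts. We ask how much all these devices together can gain for a given pencil.

Earlier results do not decide this. Greenbaum [8] showed that perturbed CG behaves like exact CG for a larger matrix with eigenvalues in tiny intervals; see also Paige [12] and Chen [4]. This gives upper bounds. Musco, Musco and Sidford [10] proved a degree lower bound for polynomials on such intervals, for a particular family of spectra. They pointed out that it is not a lower bound for the algorithm, whose coefficients react to the errors. Lower bounds for general adaptive algorithms, such as [5], [14], count exact matrix-vector products for worst-case matrices.

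In this paper we prove matching bounds for each individual pencil. Let $W_*$ be the least number of real solves, products and vector updates with which any method reaches relative residual $\varepsilon$ with probability $1/2$. The right-hand sides and the rounding errors are Gaussian, and the unit roundoff $\tau$ and the tolerance satisfy the smallness condition (2.2). We show that

$$c\,s\,\frac{\log(1/\varepsilon)}{g_*}-s\ \le\ W_*\ \le\ C s\Big(\frac{\log(1/\varepsilon)}{g_*}+\log\frac1\tau\Big), \tag{1.2}$$

where $c,C>0$ are absolute and $g_*$ is defined in Section 3. The lower bound allows unlimited storage, arbitrarily many real shifts, and full knowledge of the matrices, the right-hand sides and the errors. The upper bound is attained by the method of [7] with block size one and a shift that depends on the spectrum. Each operation counts as one, so (1.2) does not prevent trading solves for cheaper updates.

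The lower bound comes from the fact that the shifts are real. Because of this, a fixed sequence of operations can contract volume only slightly, and so it succeeds for very few right-hand sides. The number of sequences is in turn limited by the word length. This way of counting is familiar from data-rate theorems in control [16]. The use of Green functions for convergence rates is classical [6].

Section 2 defines the methods and the error models, and Section 3 introduces $g_*$. Sections 4 and 5 prove the lower and upper bounds. Section 6 draws consequences for the block method and gives an example. Section 7 contains the conclusions.

## 2. Real-valued formulation and error models

Choose $U$ with $U^{\mathrm T}A_{\mathrm I}U=I$ and $U^{\mathrm T}A_{\mathrm R}U=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. We distinguish solution vectors $x$, with coordinates $U^{-1}x$, from right-hand side vectors $b$, with coordinates $U^{\mathrm T}b$. A product maps the first type to the second, and a solve maps the second to the first. When $A_{\mathrm I}=I$ this distinction is no restriction.

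All of the analysis is done in these coordinates. Thus $A_{\mathrm I}$ becomes $I$, $A_{\mathrm R}$ becomes $\Lambda$, and the Euclidean norm stands for the $A_{\mathrm I}$-norm or the $A_{\mathrm I}^{-1}$-norm, according to the type.

Let $\mathbb F$ be a set of floating-point numbers with unit roundoff $\tau$ and at most $\tau^{-2}$ elements, as in the IEEE formats. Overflow and underflow are assumed not to occur.

**Definition 2.1.** A *real-valued method* starts from the columns of $B$. Each of its operations creates a new vector from earlier ones, as in the following table. Here $c_1,c_2,\gamma\in\mathbb F$, the matrix $\Lambda+\gamma I$ is nonsingular, and $f$ is an error.

| Operation | Result | Size $N$ |
|---|---|---|
| update (operands of equal type) | $c_1v_1+c_2v_2+f$ | $\Vert c_1v_1\Vert+\Vert c_2v_2\Vert$ |
| product or solve with $A_{\mathrm I}$ | $v+f$ | $\Vert v\Vert$ |
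| product with $A_{\mathrm R}$ | $\Lambda v+f$ | $\Vert v\Vert$ |
| solve with $A_{\mathrm R}+\gamma A_{\mathrm I}$ | $(\Lambda+\gamma I)^{-1}(v+f)$ | $\Vert v\Vert+\Vert(\Lambda+\gamma I)^{-1}v\Vert$ |

The operations and their scalars may be selected in any way, and the selection is free of charge. At the end the method names $2s$ of its vectors as the columns of $X$ and $Y$. It *succeeds* if

$$\|B-(\Lambda+\mathrm iI)(X+\mathrm iY)\|_{\mathrm F}\le\varepsilon\|B\|_{\mathrm F}. \tag{2.1}$$

Put

$$P:=\log(1/\tau),\qquad L:=\log(1/\varepsilon),\qquad \eta:=\sqrt\tau,\qquad M:=\max\{2,n,\|\Lambda\|,P\}.$$

Throughout the paper we assume

$$\tau\le M^{-C_0},\qquad \sqrt\tau\le\varepsilon\le M^{-2}, \tag{2.2}$$

where $C_0$ is a sufficiently large absolute constant. Then $M\ge P\ge C_0\log2$ are large as well. The letters $c,C$ denote positive absolute constants, which may change from line to line and do not depend on $C_0$.

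We use two error models.

* In the *random model*, $f=\sigma\xi$. Here $\xi$ is a new independent standard normal vector, and $\sigma$ is the least positive machine number with $\sigma\ge\tau N/\sqrt n$. Thus $\|f\|$ is about $\tau N$.
* In the *bounded model*, $f$ is any vector with $\|f\|\le M^3\tau N$. In addition, inner products may have errors up to $M^3\tau\|v\|\|w\|$, and scalar operations may have relative errors up to $\tau$.

We have $\Pr(\|\xi\|>M^2)\le2^{n/2}e^{-M^4/4}$. Hence, in a run of at most $M^4$ operations, the random errors satisfy the bounded model with probability at least $1-\tau$.

We now recall the method of [7]. Let

$$S:=A_{\mathrm R}+\gamma A_{\mathrm I},\qquad G_\gamma:=S^{-1}\big(A_{\mathrm R}-\gamma A_{\mathrm I}+(1+\gamma^2)A_{\mathrm I}S^{-1}A_{\mathrm I}\big).$$

Algorithm 1 is Algorithm 3 of [7] for one real right-hand side $b$, with a misprinted sign in the reduced right-hand side corrected. The matrix $G_\gamma$ is applied term by term, so an iteration takes $O(1)$ operations.

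**Algorithm 1.** Real-valued CG method.

1. Set $x_0=0$ and $r_0=p_0=S^{-1}(b-\gamma A_{\mathrm I}S^{-1}b)$.
2. For $k=0,1,\dots$, as long as $r_k\ne0$, compute
   * $v_k=G_\gamma p_k$ and $\alpha_k=(r_k,r_k)_{A_{\mathrm I}}/(p_k,v_k)_{A_{\mathrm I}}$,
   * $x_{k+1}=x_k+\alpha_kp_k$ and $r_{k+1}=r_k-\alpha_kv_k$,
   * $\beta_k=(r_{k+1},r_{k+1})_{A_{\mathrm I}}/(r_k,r_k)_{A_{\mathrm I}}$ and $p_{k+1}=r_{k+1}+\beta_kp_k$.
3. On stopping, return $x=x_k$ and $y=\gamma x-S^{-1}(\gamma b+(1+\gamma^2)A_{\mathrm I}x)$.

The Cayley transform $u(\lambda):=(\lambda-\mathrm i)/(\lambda+\mathrm i)$ maps $\mathbb R\cup\{\infty\}$ onto the unit circle $\mathbb T$, and maps $-\mathrm i$ to $\infty$. Put $u_j:=u(\lambda_j)$ and $\zeta:=u(-\gamma)$. The eigenvalues of $G:=(1+\gamma^2)G_\gamma$ are

$$\theta_j=\frac{(1+\gamma^2)(1+\lambda_j^2)}{(\lambda_j+\gamma)^2}=\frac4{|u_j-\zeta|^2}\ge1. \tag{2.3}$$

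## 3. The Green function of the spectrum

In this section we define the quantity that governs both bounds. We refer to [13] for the standard potential theory that we use. Let

$$E:=\{u_je^{\mathrm i\delta}:\ 1\le j\le n,\ |\delta|\le\eta\},$$

and let $\omega$ be its equilibrium measure. The Green function with pole at infinity is

$$g(z)=\int\log|z-t|\,\mathrm d\omega(t)-\log\operatorname{cap}E. \tag{3.1}$$

It is continuous and subharmonic in $\mathbb C$, zero on $E$, and positive and harmonic elsewhere. Define

$$g_*:=\max_{z\in\mathbb T}g(z).$$

Enlarging $E$ decreases $g$. For a single arc whose complement in $\mathbb T$ has angle $\varphi$, the corresponding maximum is

$$\operatorname{arcsinh}\tan(\varphi/4)\ge\varphi/4. \tag{3.2}$$

Let $\Delta\ge2\pi/n$ be the largest angle between cyclically consecutive points $u_j$.

**Lemma 3.1.** *We have $g(z)\le g_*+\log^+|z|$ and $g_*\ge\Delta/(2\pi)\ge1/n$. Moreover, for $z\in\mathbb T$,*

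$$\int\log^+\frac1{n|z-t|}\,\mathrm d\omega(t)\le2g_*,\qquad \omega\{t:|t-z|\le3n\eta\}\le\frac{8g_*}P. \tag{3.3}$$

P r o o f. The first bound is the maximum principle, applied inside and outside $\mathbb T$. The second follows from (3.2) with $\varphi=\Delta-2\eta$.

By Jensen's formula, the integral in (3.3) is the mean of $g$ over the circle of radius $1/n$ about $z$, minus $g(z)$. It is therefore at most $g_*+1/n\le2g_*$. For $|t-z|\le3n\eta$ the integrand is at least $P/4$, which gives the last bound. □

The next lemma says that a rational function with poles on $\mathbb T$ cannot be small on average near the spectrum. It uses neighbourhoods much smaller than a rounding error.

**Lemma 3.2.** *There are weights $0\le w_j\le8g_*/P$ with $\sum_jw_j=1$ that have the following property. Let $\phi$ be a rational function of degree at most $d$, with all poles on $\mathbb T$ and $\phi(\infty)=1$. Let $\mathcal D\subset[-\tau^2,\tau^2]$ have measure at least $\tau^2$. Then some $\delta\in\mathcal D$ satisfies*

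$$\sum_jw_j\log|\phi(u_je^{\mathrm i\delta})|\ge-Cdg_*.$$

P r o o f. Partition $E$ into Borel sets $E_j$, each contained in the arc about $u_j$, and put $w_j=\omega(E_j)$. The bound on $w_j$ follows from (3.3). Let $\omega'$ be the distribution of $u_je^{\mathrm i\delta}$ when $j$ has distribution $w$ and $\delta$ is independent and uniform in $\mathcal D$. We claim that

$$\Big|\int\log|z-t|\,\mathrm d(\omega-\omega')(t)\Big|\le Cg_*\qquad(z\in\mathbb C). \tag{3.4}$$

Both potentials are continuous, and their difference is harmonic off $\mathbb T$, including at infinity. So we may assume $z\in\mathbb T$. Write

$$\log|z-t|=\log\max\{|z-t|,n\eta\}-\log^+\frac{n\eta}{|z-t|}.$$

The measure $\omega'$ arises from $\omega$ by moving mass through distances at most $2\eta$. The two integrals of the first term thus differ by at most $2/n\le2g_*$.

The $\omega$-integral of the second term is at most $2g_*$ by (3.3). An index $j$ contributes to its $\omega'$-integral only if $E_j$ lies within $3n\eta$ of $z$. The contribution is then at most

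$$w_j\tau^{-2}\int_{-\tau^2}^{\tau^2}\log(2/|\delta|)\,\mathrm d\delta\le5Pw_j.$$

By (3.3) these contributions add up to at most $40g_*$. This proves (3.4).

Now write $\phi(z)=\prod_l(z-a_l)/(z-\zeta_l)$, with at most $d$ factors and $\zeta_l\in\mathbb T$. By (3.1),

$$\int\log|\phi|\,\mathrm d\omega=\sum_l\big(g(a_l)-g(\zeta_l)\big)\ge-dg_*.$$

Hence $\int\log|\phi|\,\mathrm d\omega'\ge-Cdg_*$ by (3.4). This integral is the mean over $\delta\in\mathcal D$ of the sum in the statement. □

## 4. Lower bound for real-valued methods

In this section we work in the random model. A *program* is a fixed list of operations, together with their operands, scalars and error levels $\sigma_t$, and a fixed choice of the output vectors.

If a program is run without errors, the $j$th row of the residual is $b_j^{\mathrm T}R(\lambda_j)$. Here $b_j^{\mathrm T}$ is the $j$th row of $B$, and $R$ is an $s\times s$ rational matrix function that depends only on the program.

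**Lemma 4.1.** *For a program with $W$ operations, $\det R$ has degree at most $W+s$, its poles lie in $\mathbb R\cup\{\infty\}$, and $\det R(-\mathrm i)=1$.*

P r o o f. Fix a row, with eigenvalue $\lambda$ and right-hand side $b^{\mathrm T}$. Collect the entries of the $W$ results in this row in a vector $v^{\mathrm T}$. Then

$$v^{\mathrm T}=(b^{\mathrm T}\Gamma_1+v^{\mathrm T}\Gamma_2)D(\lambda),$$

and the row of $X+\mathrm iY$ is $b^{\mathrm T}\Gamma_3+v^{\mathrm T}\Gamma_4$. The matrices $\Gamma_l$ are constant, $\Gamma_2$ is strictly upper triangular, and $D$ is diagonal with entries $1$, $\lambda$ or $1/(\lambda+\gamma_t)$. Since $\det(I-\Gamma_2D)=1$, the Schur complement formula gives

$$\det R(\lambda)=\det\begin{pmatrix}I-\Gamma_2D(\lambda)&(\lambda+\mathrm i)\Gamma_4\\ \Gamma_1D(\lambda)&I-(\lambda+\mathrm i)\Gamma_3\end{pmatrix}.$$

Each of the $W+s$ columns has at most one pole, which is simple and lies in $\mathbb R\cup\{\infty\}$. At $\lambda=-\mathrm i$ the matrix is block triangular with determinant one. □

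**Theorem 4.1.** *Assume (2.2) and the random model, and let the coordinates of $B$ be independent standard normal variables. There is an absolute constant $c>0$ such that, if*

$$W+s\le c\,sL/g_*, \tag{4.1}$$

*then every real-valued method with at most $W$ operations succeeds with probability at most $2\sqrt\tau$.*

P r o o f. We may assume $c\le1$, so that $W+s\le M^3$. Draw the error vectors $\xi=(\xi_1,\dots,\xi_W)$ in advance. Markov's inequality for $\exp(\|B\|_{\mathrm F}^2/4)$ gives

$$\Pr(\|B\|_{\mathrm F}^2>4Ms)\le2^{ns/2}e^{-Ms}\le\sqrt\tau. \tag{4.2}$$

*Step 1: reduction to a fixed program.* For a program $\Pi$, let $\mathcal E_\Pi$ be the set of $(B,\xi)$ such that $\|B\|_{\mathrm F}^2\le4Ms$ and the run of $\Pi$ satisfies (2.1), with $\sigma_t\ge\tau N_t/\sqrt n$ in every operation. If the method succeeds and $\|B\|_{\mathrm F}^2\le4Ms$, then $(B,\xi)\in\mathcal E_\Pi$ for the program that it executed.

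An operation is described by its kind, at most two operands and at most three machine numbers. There are at most $M^{6s}$ choices of output. The number of programs is therefore at most

$$\tau^{-7(W+s)}. \tag{4.3}$$

We fix $\Pi$ and bound $\Pr(\mathcal E_\Pi)$.

*Step 2: moving the eigenvalues.* For $|\delta|\le\tau^2$ define $\lambda'_j$ by $u(\lambda_j')=u_je^{\mathrm i\delta}$. Then $\mathrm d\lambda_j'/\mathrm d\delta=(1+\lambda_j'^2)/2\in[1/2,M^2]$, so $|\lambda_j'-\lambda_j|\le M^2\tau^2$.

Let $\mathcal D$ consist of those $\delta$ for which $|\lambda'_j+\gamma_t|\ge M^{-5}\tau^2$ for all $j$ and all shifts $\gamma_t$ of $\Pi$. The excluded set has measure at most $4nWM^{-5}\tau^2\le\tau^2$. By Lemma 4.1, we may apply Lemma 3.2 to $(\det R)\circ u^{-1}$. We obtain $\delta\in\mathcal D$ with

$$\sum_jw_j\log|\det R(\lambda'_j)|\ge-C(W+s)g_*. \tag{4.4}$$

Put $\Lambda'=\operatorname{diag}(\lambda'_j)$. The choice of $\mathcal D$ ensures that $|\lambda_j+\gamma_t|\le2M^7|\lambda_j'+\gamma_t|$.

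*Step 3: absorbing the move in the errors.* Let $v$ be the operand of operation $t$. Define

$$h_t=\sigma_t^{-1}(\Lambda-\Lambda')v\qquad\text{or}\qquad h_t=\sigma_t^{-1}(\Lambda'-\Lambda)(\Lambda'+\gamma_tI)^{-1}v$$

for a product with $A_{\mathrm R}$ or a shifted solve, respectively. Put $h_t=0$ otherwise. With $\xi_t'=\xi_t+h_t$, the results of these two operations are

$$\Lambda'v+\sigma_t\xi_t'\qquad\text{and}\qquad(\Lambda'+\gamma_tI)^{-1}v+\sigma_t(\Lambda+\gamma_tI)^{-1}\xi_t'.$$

Consequently the $j$th row of $B-(\Lambda'+\mathrm iI)(X+\mathrm iY)$ equals $b_j^{\mathrm T}R(\lambda_j')+\ell_j$, where $\ell_j$ is a linear function of the $j$th entries of the vectors $\xi'_t$.

On $\mathcal E_\Pi$ we have $\|X+\mathrm iY\|_{\mathrm F}\le2\|B\|_{\mathrm F}$. Hence $(B,\xi')$ lies in the set

$$\mathcal E':=\big\{\|b_j^{\mathrm T}R(\lambda_j')+\ell_j\|\le4\varepsilon\sqrt{Ms}\ \text{ for all }j\big\}.$$

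On $\mathcal E_\Pi$ we also have $\|h_t\|\le2M^9\tau^2N_t/\sigma_t\le1$.

Each $h_t$ is linear in $B,\xi_1,\dots,\xi_{t-1}$, so both maps $(B,\xi)\mapsto(B,\xi\pm h)$ preserve volume. The standard normal density $\Phi$ satisfies

$$\Phi(B,\xi)=e^{\|h\|^2/2}\,\Phi(B,\xi+h)^{1/2}\,\Phi(B,\xi-h)^{1/2}.$$

Integrating over $\mathcal E_\Pi$ and using the Cauchy–Schwarz inequality, we get

$$\Pr(\mathcal E_\Pi)\le e^{W/2}\Pr(\mathcal E')^{1/2}, \tag{4.5}$$

where $\Pr(\mathcal E')$ is the standard normal measure of $\mathcal E'$.

*Step 4: the volume estimate.* Under this measure the $n$ conditions defining $\mathcal E'$ are independent. Let $\pi_j$ be the probability of the $j$th one.

The map $b\mapsto b^{\mathrm T}R$ from $\mathbb R^s$ to $\mathbb C^s$ multiplies $s$-dimensional volume by $\det(\operatorname{Re}RR^{\mathrm H})^{1/2}$. This is at least $|\det R|$, by the concavity of $\log\det$. A ball of radius $r\sqrt s$ in $\mathbb R^s$ has volume at most $(2\pi e)^{s/2}r^s$, and the density of $b_j$ is at most $(2\pi)^{-s/2}$. Conditioning on $\ell_j$, we obtain

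$$\pi_j\le\frac{(4\varepsilon\sqrt{eM})^s}{|\det R(\lambda_j')|}\le\frac{\varepsilon^{s/2}}{|\det R(\lambda_j')|}.$$

Put $m=P/(8g_*)$. Since $\pi_j\le1$ and $mw_j\le1$, (4.4) gives

$$\Pr(\mathcal E')\le\prod_{w_j>0}\pi_j^{mw_j}\le\exp\Big(-\frac{msL}2+Cm(W+s)g_*\Big)\le\tau^{\,sL/(16g_*)-C(W+s)}.$$

Together with (4.3) and (4.5), this yields

$$\sum_\Pi\Pr(\mathcal E_\Pi)\le\tau^{\,sL/(32g_*)-C(W+s)}.$$

If $c$ in (4.1) is small enough, the exponent is at least $W+s\ge1$. Adding (4.2) completes the proof. □

The proof uses only the errors in the shifted solves and in the products with $A_{\mathrm R}$. The theorem remains true if all other operations are exact.

## 5. Convergence of the real-valued CG method with rounding errors

In this section we show that one shift suffices to attain the lower bound. We call $\gamma\in\mathbb F$ a *good shift* if $\zeta=u(-\gamma)$ satisfies

$$g(\zeta)\ge\tfrac{15}{16}g_*,\qquad \min_j|\zeta-u_j|\ge M^{-3},\qquad\text{and}\qquad |\gamma|\le M^3.$$

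As in [9], we shall multiply a Chebyshev polynomial by factors that vanish near the large eigenvalues. The first lemma determines how many zeros each of these eigenvalues receives.

**Lemma 5.1.** *Let $\zeta\in\mathbb T\setminus E$, $\theta_j=4/|u_j-\zeta|^2$ and $a\ge1$. Suppose that*

$$h_0:=\frac{2(g_*-g(\zeta))+2/\sqrt a}{g_*}\le\frac14.$$

*Call $\theta_j$ an outlier if $\theta_j\ge9a$, and suppose that there is one. Let $K$ be the union of the intervals $[\theta_j-2\eta,\theta_j+2\eta]$ over all outliers. Then there is a positive measure $\mu$ on $K$, of mass $h\le h_0$, such that*

$$\int\log\frac{\max\{|\theta-t|,\eta\}}t\,\mathrm d\mu(t)\le-\frac12\log\frac\theta a \tag{5.1}$$

*for every real $\theta$ within $\eta$ of an outlier.*

P r o o f. The map $\theta(z)=-4z\zeta/(z-\zeta)^2$ has degree two, identifies $z$ with $\zeta^2/z$, and equals $4/|z-\zeta|^2$ on $\mathbb T$. Therefore

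$$V(\theta):=g(z)+g(\zeta^2/z)$$

is continuous and subharmonic for $\theta\ne0$, including at infinity, where $V(\infty)=2g(\zeta)$.

If $|\theta|=a$, then $(|z|-1)^2/|z|\le4/a$, and so $|\log|z||\le2/\sqrt a$. By Lemma 3.1, $V\le2g_*+2/\sqrt a$ there.

Along $\mathbb T$, the derivative of $\theta$ with respect to the angle has modulus $\theta\sqrt{\theta-1}$, which is at least $2$ for $\theta\ge2$. Each point of $K$ thus has one preimage in $E$ and the other in $\mathbb T$. Hence $V\le g_*$ on $K$.

Let $\Omega=\{|\theta|>a\}\cup\{\infty\}$. Let $\mu$ be the restriction to $K$ of the harmonic measure of $\Omega\setminus K$ at infinity. By subharmonicity,

$$2g(\zeta)\le hg_*+(1-h)(2g_*+2/\sqrt a),$$

which gives $h\le h_0$.

All points of $K$ are regular. The Green function of $\Omega$ therefore satisfies the balayage identity $\int g_\Omega(\theta,t)\,\mathrm d\mu(t)=g_\Omega(\theta,\infty)=\log(\theta/a)$ for $\theta\in K$. For $\theta,t\in K$,

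$$g_\Omega(\theta,t)=\log\frac{\theta t-a^2}{a|\theta-t|}\le\log\frac\theta a-\log\frac{|\theta-t|}t.$$

It follows that

$$\int\log\frac{|\theta-t|}t\,\mathrm d\mu(t)\le-\frac34\log\frac\theta a\qquad(\theta\in K).$$

For $\theta$ within $\eta$ of an outlier, apply this at $\theta+\eta\cos\varphi$ and average over $\varphi$. The mean of $\log|\theta+\eta\cos\varphi-t|$ is at least $\log(\max\{|\theta-t|,\eta\}/2)$. So the left side of (5.1) is at most $\frac14\log2-\frac34\log((\theta-\eta)/a)$. Since $\theta\ge8a$, this implies (5.1). □

**Lemma 5.2.** *A good shift exists.*

P r o o f. Choose $\zeta_*\in\mathbb T$ with $g(\zeta_*)=g_*$, and put $d=\min_j|\zeta_*-u_j|$. Since $\zeta_*\notin E$, we have $d\ge\eta/2$. We first show that $d\ge1/(6M^2)$, and for this we may assume $d\le1/(12n)$.

Apply Lemma 5.1 with $\zeta=\zeta_*$ and $a=\theta_{\max}/9$, where $\theta_{\max}=4/d^2$. Here $h_0=3d/g_*\le3dn\le1/4$. At $\theta=\theta_{\max}$ the integrand in (5.1) is at least $\log(\eta/(2\theta_{\max}))\ge-2P$. Thus $6dnP\ge\log3$, and the claim follows.

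The function $g$ is positive and harmonic within distance $d/2$ of $\zeta_*$. By Harnack's inequality, $g\ge\frac{49}{51}g_*$ within distance $d/100$. This part of $\mathbb T$ contains an arc of length $d/400$ whose distance from the point $1$ is at least $d/400$. On that arc $|\gamma|\le2/|\zeta-1|\le M^3$. Rounding $\gamma$ moves $\zeta$ by $O(\tau)$, so the arc contains $u(-\gamma)$ for some $\gamma\in\mathbb F$. □

**Lemma 5.3.** *For a good shift and every integer $k\ge CP$, there is a real polynomial $\mathcal P$ of degree at most $2k$, with $\mathcal P(0)=1$, such that*

$$|\mathcal P(\theta)|\le2\exp(-ck\min\{1,g_*\})$$

*for every real $\theta$ within $\eta$ of an eigenvalue of $G$.*

P r o o f. Put $a=\max\{1,(16/g_*)^2\}$, so that $h_0\le1/4$. Let $T$ be the Chebyshev polynomial of degree $k$ transplanted to $[1/2,10a]$, where its maximum modulus is one. Then

$$|T(0)|\ge\tfrac12e^{2k/\sqrt{20a}},\qquad |T(\theta)|\le(\theta/a)^k\quad(\theta\ge a).$$

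If there is no outlier, take $\mathcal P=T/T(0)$. Otherwise let $\mu$ be the measure of Lemma 5.1. For $1\le l\le\lfloor4kh\rfloor$, let $t_l\in K$ be the least $t$ with $4k\mu((-\infty,t])\ge l$. Define

$$\chi(\theta)=\prod_l(1-\theta/t_l),\qquad \mathcal P=\chi T/T(0).$$

The degree of $\chi$ is at most $k$. It suffices to show that $|\chi T|\le1$ at the points in question.

If $\theta$ is within $\eta$ of an eigenvalue that is not an outlier, then $\theta\in[1/2,10a]$. Since $t_l\ge8a$, every factor of $\chi$ has modulus at most one, and so does $T$.

Now let $\theta$ be within $\eta$ of an outlier. The counting function of the $t_l$ differs from the distribution function of $4k\mu$ by at most one. On $[1,\theta_{\max}+1]$, the integrand in (5.1) has maximum modulus and total variation at most $CP$. Integration by parts gives

$$\log|\chi(\theta)|\le\sum_l\log\frac{\max\{|\theta-t_l|,\eta\}}{t_l}\le-2k\log\frac\theta a+CP.$$

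Hence $\log|\chi T|\le-k\log8+CP$, which is negative when $k/P$ is large enough. □

The following lemma is a form of Greenbaum's theorem [8]. The appendix proves it in our error model.

**Lemma 5.4.** *Run Algorithm 1 in the bounded model with a good shift. Let $k\le M^3$, and suppose that $r_0,\dots,r_k$ are nonzero. Then their norms are the residual norms of exact CG for a symmetric matrix whose eigenvalues lie within $\eta$ of the spectrum of $G$.*

**Theorem 5.1.** *Assume (2.2) and the bounded model. With a good shift and any real right-hand side $b$, Algorithm 1 reaches relative residual $\varepsilon$ within*

$$C\,(L/g_*+P)$$

*iterations.*

P r o o f. The stated number is at most $M^3$, since $1/g_*\le n$. For a good shift, the matrices $S^{\pm1}$ and $G_\gamma^{\pm1}$ have norms at most $M^C$. The matrix in Lemma 5.4 is positive definite with condition number at most $M^C$. The minimization property of CG and Lemma 5.3 therefore give

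$$\|r_l\|\le M^C\|b\|\quad(l\le2k),\qquad \|r_{2k}\|\le M^Ce^{-ck\min\{1,g_*\}}\|b\|$$

for $CP\le k\le M^3/2$, unless a residual vanishes earlier. In that case we stop there.

By (A.1) in the appendix, the vectors $\alpha_lp_l$ have norms at most $M^C\|b\|$, and hence so do the $x_l$. Let $x^*$ be the real part of the exact solution. The vector $G_\gamma(x^*-x_l)-r_l$ has norm at most $M^C\tau\|b\|$ for $l=0$, and it changes by at most this amount in each iteration. Thus

$$\|x^*-x_l\|\le M^C(\|r_l\|+\tau\|b\|).$$

Step 3 of the algorithm maps $x^*$ to the exact imaginary part. A bound of the same form therefore holds for the error in $y$ and for the residual of (1.1).

By (2.2), $M^C\tau\le\varepsilon/2$ and $\log M\le L/2$. It is thus enough to take $k\ge CL/\min\{1,g_*\}+CP$. Since $L\le P$, the theorem follows. □

## 6. Consequences and an example

In this section we combine the two bounds and compare them with the classical estimate for CG.

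**Theorem 6.1.** *Assume (2.2), the random model, and standard normal coordinates of $B$. Let $W_*$ be the least number of operations with which a real-valued method succeeds with probability at least $1/2$. Then (1.2) holds. Algorithm 1, applied to each column with a good shift, succeeds with probability at least $1-\tau$ in at most*

$$C(W_*+sP)$$

*operations. If $g_*\le L/P$, then $W_*$ lies between two absolute constant multiples of $sL/g_*$.*

P r o o f. The lower bound is Theorem 4.1. The $s$ runs in Theorem 5.1 take at most $Cs(L/g_*+P)\le M^4$ operations, so their errors satisfy the bounded model with probability at least $1-\tau$. If $g_*\le L/P$, then $L/g_*\ge P$, and both additive terms in (1.2) can be absorbed. □

Let $\kappa_*$ be the infimum over real $\gamma$ of the spectral condition number of $G_\gamma$. For $s=1$ and the best shift, the rate in Theorem 4.1 of [7] corresponds to $O(\sqrt{\kappa_*}\,L)$ iterations.

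**Proposition 6.1.** *We have $c/\sqrt{\kappa_*}\le g_*\le CP/\sqrt{\kappa_*}$.*

P r o o f. By (2.3), the square root of the condition number is $\max_j|u_j-\zeta|/\min_j|u_j-\zeta|$. The denominator is at most $\Delta/2$, and it equals $2\sin(\Delta/4)$ at the midpoint of the largest gap. The numerator is at most $2$, and at least $\sqrt2$ if $\Delta\le\pi$. Since also $\kappa_*\ge1$, we get

$$2/\Delta\le\sqrt{\kappa_*}\le2\pi/\Delta.$$

The lower bound now follows from Lemma 3.1.

For the upper bound, divide $\mathbb T$ into $m=\lfloor2\pi/\Delta\rfloor$ equal closed arcs. Each contains a point $u_j$; denote the chosen points by $e^{\mathrm i\varphi_l}$. Put

$$V(z)=\frac1m\sum_{l=1}^m\frac1{2\eta}\int_{-\eta}^\eta\log|z-e^{\mathrm i(\varphi_l+\delta)}|\,\mathrm d\delta.$$

For $z\in\mathbb T$, this is a Riemann sum of a periodic function with mean zero and total variation at most $CP$. Hence $|V|\le CP/m$ on $\mathbb T$. The function $g-V$ is bounded and harmonic off $E$, and is at most $CP/m$ on $E$. The maximum principle gives $g_*\le2CP/m$, and $m\ge\pi/\Delta$. □

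Under the hypotheses of Theorem 6.1, every pencil therefore requires $W_*+s\ge c\,s\sqrt{\kappa_*}\,L/P$. The operation count suggested by the classical estimate can be improved by a factor of at most the order of the word length.

An iteration of the block method of [7] takes $O(s^2)$ operations, also when the residuals are orthogonalized by the Gram–Schmidt process. Theorem 4.1 thus limits what its block size can achieve.

**Corollary 6.1.** *Under the hypotheses of Theorem 6.1, suppose that this block method, with any shift, succeeds with probability at least $1/2$ within $k$ iterations. Then*

$$k+1\ \ge\ \frac{cL}{s\,g_*}\ \ge\ \frac{c'\sqrt{\kappa_*}\,L}{sP},$$

*where $c,c'>0$ are absolute constants.*

**Example 6.1.** Let $\lambda_j=\cot((j-\frac12)\pi/n)$ and $\varepsilon=n^{-2}$, with $n$ large. Then $E$ is the preimage under $z\mapsto z^n$ of an arc of angle $2n\eta$. By (3.2),

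$$g_*=\frac1n\log\cot\frac{n\eta}4\in\Big[\frac P{4n},\frac Pn\Big].$$

For $C_0\log n\le P\le\sqrt{nL}$, Theorem 6.1 gives

$$W_*\asymp\frac{snL}P.$$

Throughout this range, the optimal number of operations is inversely proportional to the word length.

Exact arithmetic satisfies the bounded model for every $\tau$. Theorem 5.1 with $P\asymp\sqrt{nL}$ shows that exact CG with a suitable shift needs only $O(\sqrt{n\log n})$ iterations for this pencil. With $P=O(\log n)$, every real-valued method needs $\Omega(n)$ operations per right-hand side. A single solve with the complex matrix would suffice.

## 7. Conclusions

Under condition (2.2), with Gaussian right-hand sides and Gaussian rounding errors, we have determined for each pencil the number of vector operations that real-valued methods need for (1.1). The result is sharp up to absolute constant factors and an additive term $O(s\log(1/\tau))$. The short recurrence of [7], with block size one and a good shift, attains this number.

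The lower bound is proved for a stochastic error model, not for the deterministic rounding of a particular machine. It does not cover methods that use the matrix entries in other ways, such as incomplete factorizations. The cost of finding a good shift is not counted. The constants are not optimized, so the theorems describe scaling and do not give numerical predictions for double precision.

Two questions remain open. One is how to find a good shift from a few real factorizations. The other is whether the block method attains the bound of Corollary 6.1 when $s$ is large.

## Appendix

We prove Lemma 5.4. The dilation in the second half follows the idea of Paige [12] and Chen [4], and is written here in terms of vector polynomials.

Scaling $G_\gamma$ to $G$ only rescales $\alpha_k$, and $I\preceq G\preceq M^CI$. For the computed vectors, let $\alpha_k=\|r_k\|^2/\|p_k\|_G^2$ and $\beta_k=\|r_{k+1}\|^2/\|r_k\|^2$ denote the exact quotients. The symbol $O_*$ stands for a quantity of norm at most $M^C\tau$. The computed coefficients have relative errors $O_*$.

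*Local relations.* We show by induction that

$$\tfrac12\|r_k\|\le\|p_k\|_G\le2\|G\|^{1/2}\|r_k\|. \tag{A.1}$$

This holds for $k=0$. If it holds for $k$, then $\alpha_k^{\pm1}\le M^C$, $\|r_{k+1}\|\le M^C\|r_k\|$ and $\beta_k\|p_k\|\le M^C\|r_{k+1}\|$. Hence

$$r_{k+1}=r_k-\alpha_kGp_k+O_*\|r_k\|,\qquad p_{k+1}=r_{k+1}+\beta_kp_k+O_*\|r_{k+1}\|. \tag{A.2}$$

Put $\mu_k=p_k^{\mathrm T}r_k/\|r_k\|^2$ and $\nu_k=p_k^{\mathrm T}G(p_k-r_k)/\|r_k\|^2$, so that $\mu_0=1$ and $\nu_0=0$. From (A.2),

$$r_k^{\mathrm T}r_{k+1}=(\alpha_k\nu_k+O_*)\|r_k\|^2, \tag{A.3}$$

$$\mu_{k+1}=1+\frac{p_k^{\mathrm T}r_{k+1}}{\|r_k\|^2}+O_*=\mu_k+O_*,$$

$$\nu_{k+1}=\frac{p_{k+1}^{\mathrm T}Gp_k}{\|r_k\|^2}+O_*=\frac{r_{k+1}^{\mathrm T}r_k}{\alpha_k\|r_k\|^2}+O_*=\nu_k+O_*.$$

The constants in these increments depend only on (A.1), and there are at most $M^3$ steps. So $\mu_{k+1}=1+O_*$ and $\nu_{k+1}=O_*$. At index $k+1$ we have

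$$\|p\|_G\ge\mu\|r\|,\qquad \|p\|_G^2\le\|G\|^{1/2}\|p\|_G\|r\|+|\nu|\|r\|^2.$$

These inequalities give (A.1) for $k+1$.

Now put $q_l=(-1)^lr_l/\|r_l\|$, $e_l=\sqrt{\beta_l}/\alpha_l$ and $d_l=1/\alpha_l+\beta_{l-1}/\alpha_{l-1}$, omitting terms with index $-1$. Eliminating the $p_l$ from (A.2), and using (A.3), we obtain for $l<k$

$$Gq_l=e_{l-1}q_{l-1}+d_lq_l+e_lq_{l+1}+O_*,\qquad e_lq_l^{\mathrm T}q_{l+1}=O_*. \tag{A.4}$$

*Dilation.* For $z\in\mathbb T$, define the unitary matrices $\Theta_l=I+(z-1)q_lq_l^{\mathrm T}$ and the Hermitian matrices

$$H_{-1}=G,\qquad H_l=G+e_l\big((z-1)q_{l+1}q_l^{\mathrm T}+(\bar z-1)q_lq_{l+1}^{\mathrm T}\big).$$

Split the space into the span of $q_l$ and its orthogonal complement. By (A.4), up to $O_*$, the matrices $H_{l-1}$ and $H_l$ have the same diagonal blocks. Their lower off-diagonal blocks are, respectively,

$$\bar ze_{l-1}q_{l-1}+e_lq_{l+1}\qquad\text{and}\qquad e_{l-1}q_{l-1}+ze_lq_{l+1}.$$

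Therefore $\Theta_l^{\mathrm H}H_{l-1}\Theta_l=H_l+O_*$. With $\Psi_l=\Theta_0\cdots\Theta_{l-1}$, this gives $G\Psi_l=\Psi_lH_{l-1}+O_*$.

Put $\hat q_l(z)=\Psi_lq_l$. We have $\Psi_lq_{l-1}=z\hat q_{l-1}$ and $e_l\Psi_lq_{l+1}=e_l\hat q_{l+1}+O_*$. Consequently

$$G\hat q_l=e_{l-1}\hat q_{l-1}+d_l\hat q_l+e_l\hat q_{l+1}+O_*. \tag{A.5}$$

The $\hat q_l$ are polynomials of degree at most $k$ with coefficients in $\mathbb R^n$. Equip this real space with the inner product given by the mean over $\mathbb T$. The $\hat q_l$ are then orthonormal, because for $l<l'$ the function

$$\hat q_l^{\mathrm H}\hat q_{l'}=q_l^{\mathrm T}\Theta_l\cdots\Theta_{l'-1}q_{l'}$$

is $z$ times a polynomial. On this space $G$ acts as $\hat G=I_{k+1}\otimes G$.

Let $Q=[\hat q_0,\dots,\hat q_{k-1}]$, and let the columns of $F$ be the error terms in (A.5). By orthonormality, $Q^{\mathrm T}F$ is symmetric. The symmetric matrix

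$$\hat G-FQ^{\mathrm T}-QF^{\mathrm T}+Q(Q^{\mathrm T}F)Q^{\mathrm T}$$

satisfies (A.5) without error, and it differs from $\hat G$ by at most $M^C\tau\le\eta$ in norm. Its Lanczos coefficients for the starting vector $\hat q_0$ are $d_l$ and $e_l$. Exact CG for this matrix, with initial residual $\|r_0\|\hat q_0$, thus has the coefficients $\alpha_l,\beta_l$ and the residual norms $\|r_l\|$. □
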